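\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,sort]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[noabbrev]{cleveref}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sequential List Coupling with Applications to\\ Online Learning with Optimally Few Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many distinct experts an online learner has to follow in order to have low regret against an oblivious adversary. With $N$ experts and $T$ rounds, Asi et al.\ recently obtained regret $\widetilde O(\sqrt T)$ from polylogarithmically many such \emph{subscriptions} and proved that $\Omega(\log N)$ are needed. They asked whether the optimal regret $O(\sqrt{T\log N})$ is attainable in this way, and whether the number of subscriptions must depend on $T$. The answer to both questions is yes. For every regret target $R$ between $C\sqrt{T\log N}$ and $T/12$, and every $N\ge\log^2(T/R)$, the optimal number of subscriptions is $\Theta(\log N\cdot\log(T/R))$. Our tool is a list-level coupling in the spirit of Gumbel-max list sampling. We prove a \emph{sequential list matching lemma}, which bounds the total size of the lists drawn along an arbitrary sequence of distributions by the number of clear winners they contain. As a second application, we show that the same bounds hold for a learner that keeps only two experts at a time and pays again whenever it returns to an expert it has dropped.
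\end{abstract}

\section{Introduction}\label{sec:intro}
In prediction with expert advice, a learner follows one of $N$ experts in each of $T$ rounds and then sees the gains of all of them. Exponential weights, or Hedge, keeps the learner within $O(\sqrt{T\log N})$ of the best expert, and this regret is optimal \cite{cbl06}. Suppose now that the learner may follow an expert only after \emph{subscribing} to it, as when a route must be installed before it can carry traffic. Moving between subscribed experts is free. How many subscriptions does low regret require when the gains are fixed in advance?

Algorithms that rarely switch need only $\widetilde O(\sqrt T)$ subscriptions \cite{kv05,gvw10}. Asi, Feldman, Kale, Koren, Singhal and Talwar \cite{asi26} introduced the model and improved this bound exponentially. Their algorithm makes $\operatorname{polylog}(N,T)$ subscriptions and has regret $\sqrt T\operatorname{polylog}(N,T)$ with probability $1-1/T$. However, their lower bound is only $\Omega(\log N)$, and their regret exceeds the optimum by polylogarithmic factors. They list three open problems about subscriptions: whether a dependence on $T$ is necessary, whether the polylogarithmic factors can be improved, and whether regret $O(\sqrt{T\log N})$ is possible with polylogarithmically many subscriptions.

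We settle these problems by treating subscription as a coupling task. The learner would like to hold a sample from a future Hedge distribution, but it must choose its subscriptions knowing only the present one. It does not have to guess that sample exactly. A short list containing the sample is enough. This is the list-level coupling problem of Rowan, Phan and Khisti \cite{rowan25}, whose \emph{Gumbel-max list sampling} (GLS) draws a list and a target sample from shared exponential random variables. We carry their idea from a pair of distributions to a whole sequence. The paper makes three contributions.
\begin{enumerate}
\item We prove a list matching lemma for an arbitrary sequence of distributions. Its bounds depend neither on the alphabet size nor on the length of the sequence (\cref{thm:lml}).
\item We give an efficient learner with expected regret $O(\sqrt{T\log N})$ that makes $O(\log N\log T)$ subscriptions on every execution (\cref{thm:upper}). A lower bound shows that the product of the two logarithms is necessary (\cref{thm:lower}). Together, the two results give the tradeoff between regret and subscriptions up to constant factors (\cref{cor:tight}).
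\item We attain the same upper bounds while holding only two experts at any time, with every replacement charged (\cref{thm:two}). A learner that holds one expert needs $\widetilde\Omega(\sqrt T)$ replacements \cite{at18}.
\end{enumerate}

\section{Related work}\label{sec:related}
\paragraph{Coupling by exponential races.}
Two parties that apply the Gumbel-max trick to shared randomness tend to draw the same sample when their distributions are close \cite{daliri25}. The Poisson matching lemma is a conditional form of this fact \cite{li21}. In GLS \cite{rowan25}, one party draws a list from $K$ independent arrays of exponentials, and the other draws one sample from their entrywise minimum. The analysis uses two facts: the minimum is again exponential, and one of the $K$ arrays attains it. We use the same facts with $K=8$, although our list is cut from a single array. Counting near-winners by winners is also reminiscent of the method of Clarkson and Shor \cite{cs89}.

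\paragraph{Limited subscriptions.}
The closest work is that of Asi et al.\ \cite{asi26}, and our overall plan is theirs. They observed that joining a rising expert at a random threshold earns a surplus, that progress can be measured by a soft minimum of the learner's advantages, and that a surplus lets the learner move to a coarser scale. Their implementation uses a sampled baseline of polylogarithmic size and a recursion of depth $\log T$ that handles interference between rising experts. Our coupling replaces both by a routine with constantly many subscriptions. Our lower bound combines their halving instance with their disjoint-blocks example.

\paragraph{Switching, memory and probes.}
Keeping a perturbation fixed in order to avoid switches goes back to Kalai and Vempala \cite{kv05}, and the optimal switching tradeoffs are due to Altschuler and Talwar \cite{at18}. Memory-bounded learners keep small pools of experts, but do not limit how often a pool changes \cite{pz23,pr23}. Bhaskara et al.\ \cite{bhaskara23} showed that the better of two sampled experts pays for the instability of a regularized leader, when an oracle reveals which of the two is better. \Cref{sec:two} uses a similar surplus without an oracle.

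\section{Sequential list coupling}\label{sec:coupling}
To see what the coupling must achieve, consider two experts with randomly perturbed cumulative gains, and fix a scale $\sigma$. Suppose we subscribe to the trailing expert once it comes within $2\sigma$ of the leader. If it goes on to lead by $\sigma$, we have had access to a climb of $3\sigma$, of which only $\sigma$ raised the maximum. The subscription has then earned a surplus. If the expert stalls, the subscription was wasted. We need a constant fraction of the subscriptions to be of the first kind, however many experts there are and however they move.

Logarithms are base $2$, except for $\ln$, and $N\ge2$ throughout. Let $p_{t_0},\dots,p_T$ be fixed distributions with full support on $[N]$. Draw \emph{clocks} $S_1,\dots,S_N$ i.i.d.\ from $\operatorname{Exp}(1)$ once, and use them at every time $t$ as follows.
\begin{enumerate}
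\item The \emph{sample} is $Y_t=\argmin_i S_i/p_t(i)$, and the \emph{winning time} is $Z_t=\min_i S_i/p_t(i)$.
\item The \emph{list} is $\mathcal L_t=\{i: S_i/p_t(i)\le 4Z_t\}$, and the \emph{pool} is $P_t=\mathcal L_{t_0}\cup\dots\cup\mathcal L_t$.
\item Index $i$ is a \emph{clear winner} at time $t$ if $2S_i/p_t(i)\le S_j/p_t(j)$ for all $j\ne i$. We write $W_t$ for the set of indices that have been clear winners at some time in $[t_0,t]$.
\end{enumerate}
There is at most one clear winner at each time. The next proposition records that this is a list-level coupling. Its proof is in \cref{app:basic}.

\begin{proposition}\label{prop:basic}
For each $t$, we have $Y_t\sim p_t$ and $Z_t\sim\operatorname{Exp}(1)$. Moreover, $Y_{t'}\in\mathcal L_t$ whenever the ratios $p_{t'}(i)/p_t(i)$, $i\in[N]$, are within a factor of $4$ of one another.
\end{proposition}

A guarantee for each fixed time is not enough for us, since a union bound over times would cost a factor of $\log T$. The following theorem treats all times at once. It is proved in \cref{app:lml}.

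\begin{theorem}[Sequential list matching lemma]\label{thm:lml}
Fix an integer $m\ge1$. Let $\tau$ be the first time at which $|W_t|=m$, with $\tau=T$ if there is no such time. Then
\[
\E|P_\tau|\le 8\E|W_\tau|\le 8m
\qquad\text{and}\qquad
\E\max_{t_0\le t\le\tau}Z_t\le 2\E|W_\tau|\le 2m .
\]
\end{theorem}

\begin{remark}
The sample $Y_t$ may change arbitrarily often before $\tau$, for instance when two nearly tied indices keep overtaking each other. Each such change would cost a switch, but it need not enlarge the pool.
\end{remark}

\section{Application to learning with limited subscriptions}\label{sec:subs}
\subsection{Problem setup and main results}
An oblivious adversary fixes $g_1,\dots,g_T\in[0,1]^N$. In round $t$, the learner follows an expert $I_t$ and then observes $g_t$. With $G_t=g_1+\dots+g_t$, the regret is $\max_iG_T(i)-\sum_tg_t(I_t)$. The learner may follow only experts to which it has subscribed, and it knows $N$ and $T$.

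\begin{theorem}[Upper bound]\label{thm:upper}
There is a universal constant $C$ for which the following hold.
\begin{enumerate}[label=\normalfont\arabic*.]
\item If $C\sqrt{T\log N}\le R\le T$, some learner has expected regret at most $R$ and makes at most $C\log N\log(2T/R)$ subscriptions on every execution.
\item If $0<\delta\le1/2$, some learner has regret at most $C\sqrt{T\log(N/\delta)}$ with probability at least $1-\delta$ and makes at most $C(\log N\log(2T)+\log(1/\delta))$ subscriptions on every execution.
\end{enumerate}
\end{theorem}
In particular, $O(\log N\log T)$ subscriptions still suffice at the confidence level $1-1/T$ used in \cite{asi26}.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $R\ge1+\log N$, and let $k\in[N]$ satisfy $3\cdot4^kR\le T$. Suppose a learner has expected regret at most $R$ on every gain sequence. Then, on some sequence, the expected number of distinct experts it follows is at least
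\[
\frac k5\bigl(1+\lfloor\log(N/k)\rfloor\bigr).
\]
\end{theorem}
The proofs are in \cref{app:upper,app:lower}. Taking $k=N$ shows that regret $T^{0.99}$ requires $N/5$ subscriptions once $T$ is large enough. Hence no bound that is independent of $T$ can be $o(N)$. Taking $k=\lfloor\frac12\log(T/3R)\rfloor$ gives the following, because its hypotheses imply $1\le k\le\sqrt N$ and $R\ge C^2\log N$.

\begin{corollary}\label{cor:tight}
Let $C\sqrt{T\log N}\le R\le T/12$ and $N\ge\log^2(T/R)$. The least number of subscriptions that permits expected regret $R$ is
\[
\Theta\bigl(\log N\cdot\log(T/R)\bigr),
\]
whether subscriptions are bounded in expectation or on every execution.
\end{corollary}

\subsection{An epoch with constantly many subscriptions}
In each round our learner computes a distribution over its current experts and draws $I_t$ from it. These draws are not used in any later decision. Let $A_t$ be the total gain of the distributions in rounds $1,\dots,t$. ``Time $t$'' means the moment after round $t$. At scale $\sigma$, define
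\[
p_t(i)=\frac{2^{G_t(i)/\sigma}}{\sum_j2^{G_t(j)/\sigma}},
\qquad
F_\sigma(t)=\sigma\log\sum_j2^{G_t(j)/\sigma}\ \ge\ \max_iG_t(i).
\]
We fix the constants $B=2^{13}$, $u=21$ and $m=2u+1=43$. The learner works in epochs, each of which is likely to gain on $F_\sigma$ and can never lose much to it.

\begin{definition}[Epoch routine]\label{def:epoch}
Let $\kappa,\beta\ge1$. A \emph{$(\kappa,\beta)$-epoch routine} starts at a given time $t_0<T$ with a scale $\sigma\ge\kappa$, fresh randomness and no subscriptions. It makes at most $\beta$ subscriptions, and runs until it declares success, declares failure or reaches time $T$. Its surplus at time $t$ is
\[
\Delta_t=(A_t-A_{t_0})-\bigl(F_\sigma(t)-F_\sigma(t_0)\bigr)+\kappa(t-t_0)/\sigma .
\]
For every gain sequence we require that
\begin{enumerate}[label=\normalfont(\alph*)]
\item the probability of failure is at most $1/8$;
\item $\Delta_t\ge-u\sigma$ at every time of the epoch, including the last;
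\item $\Delta_t\ge(u+1)\sigma$ if success is declared at time $t$.
\end{enumerate}
\end{definition}

\begin{algorithm}[t]
\caption{An epoch at scale $\sigma$ starting at time $t_0$}\label{alg:epoch}
\begin{algorithmic}[1]\small
\State Draw fresh clocks $S_1,\dots,S_N$.
\For{$t=t_0,\dots,T$}
\State Compute $Z_t$, $P_t$ and $W_t$ as in \cref{sec:coupling}.
\If{$Z_{t_0}<1/32$ or $Z_t>B$ or $|P_t|>B$} \Return failure \EndIf
\If{$|W_t|=m$} \Return success \EndIf
\If{$t=T$} \Return \EndIf
\If{$t=t_0$ or $(P_t,W_t)\ne(P_{t-1},W_{t-1})$}
\State Subscribe to the new members of $P_t$.
\State Restart Hedge on $P_t$ from uniform weights, with rate $(B+m)(\ln B)/\sigma$.
\EndIf
\State Play round $t+1$ according to Hedge.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:epoch}
\Cref{alg:epoch} is a $(10^4,B)$-epoch routine.
\end{proposition}
Property (a) follows from \cref{thm:lml}. For (b) and (c), we give each expert a fictitious bonus of $\sigma$ and withdraw it at the expert's first clear win. The pool always contains the leader under these bonuses, so the learner keeps pace with that leader's score. Each withdrawal lowers the leading score by exactly $\sigma$ and costs the learner nothing. The details are in \cref{app:epoch}.

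\subsection{An algorithm with optimal regret}
The full learner has two parameters, a base scale $\sigma_0$ and an epoch limit $n$. For integers $x$, put
\[
\Lambda=u+\log N,\qquad \sigma_x=\sigma_0(1+1/\Lambda)^{\max\{x,0\}} .
\]
\begin{enumerate}
\item Start at time $0$ and level $x=0$.
\item While rounds remain and fewer than $n$ epochs have been run, run an epoch at scale $\sigma_x$. Increase $x$ by one after a success and decrease it by one after a failure.
\item If rounds remain after $n$ epochs, follow expert $1$ until the end.
\end{enumerate}
With \cref{alg:epoch}, this takes $O(N)$ operations per round and per epoch. The level drifts upward, and the scale doubles every $O(\log N)$ levels. After $O(\log N\log T)$ epochs, the learner is therefore very likely to be so far ahead that the remaining rounds do not matter. The next statement makes this precise and is proved in \cref{app:outer}.

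\begin{proposition}\label{prop:outer}
Run this learner with any $(\kappa,\beta)$-epoch routine, with $\sigma_0\ge\kappa$ and $n\ge4\Lambda\log(1+T/(\sigma_0\Lambda))$. It makes at most $\beta n+1$ subscriptions. The quantity $\mathcal R=\max_{t\le T}(\max_iG_t(i)-A_t)$ satisfies $\E\mathcal R\le3\sigma_0\Lambda+\kappa T/\sigma_0$, and for every integer $y\ge1$,
\[
\Pr\bigl[\mathcal R>\sigma_0(\log N+uy)+\kappa T/\sigma_0\bigr]\le2^{-y}+2^{-n/4}.
\]
\end{proposition}

\subsection{Limitations}
When $N<\log^2(T/R)$, our lower bound and the better of \cref{thm:upper} and the trivial bound $N$ can differ by a factor of $O(\log\log T)$. We do not close this gap. Our constants are large and have not been optimized. Obliviousness is essential, since an adaptive adversary can force linearly many subscriptions \cite{asi26}.

\section{Application to learning with two slots}\label{sec:two}
\subsection{Problem setup and pair scheme}
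Suppose now that the learner has $s$ \emph{slots} and may follow only an expert that occupies one. Placing an expert in a slot is a \emph{load}, and every load is charged, even for an expert that was held before. The case $s=1$ is learning with limited switching. Since epochs never reuse subscriptions, the learner of \cref{sec:subs} already works with $B$ slots. To reach two slots, we need a substitute for Hedge on a fixed pool $P$ of at most $B$ experts.

Fix $h\ge1$ and put $\gamma=16B^3h$. For $y\in\mathbb R^P$, let $q(y)$ be the Euclidean projection of $y/\gamma$ onto the probability simplex, also known as the sparsemax \cite{ma16}. The \emph{pair scheme} runs in phases. At the start of a phase, let $y$ be the vector of gains accumulated since the scheme began, and let $\ell$ be the smallest index maximizing $y$. Call $i$ \emph{close} if $y_i\ge y_\ell-2\gamma$.
\begin{enumerate}
\item Load $X\sim q(y)$ and an independent uniform $X'\in P$.
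\item Run Hedge on the two slots, from uniform weights and with rate $8B^2/h$.
\item Let $d_i$ be the gain of $i$ minus the gain of $\ell$ since the phase began. End the phase as soon as $d_i\ge h$ for some $i\in P$, or $d_i\le-h$ for some close $i$.
\end{enumerate}

\subsection{Bound on the number of loads}
The first slot loses a second-order amount because its distribution is stale. The second slot gains a first-order amount whenever an expert rises. As a result, the phases pay for themselves. We prove this in \cref{app:pair}.

\begin{proposition}\label{prop:pair}
Measure time and gains from the start of the pair scheme, and let $k_t$ be the number of phases completed by time $t$. With probability at least $1-\frac1{40(B+m)}$, for all $t$,
\begin{equation}\label{eq:pair}
A_t+\frac{B^2t}{h}\ \ge\ \max_{i\in P}G_t(i)+\frac{k_th}{8B^2}-9B^3h .
\end{equation}
\end{proposition}

Substituting the pair scheme for Hedge in \cref{alg:epoch} leads to our last result, proved in \cref{app:two}.

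\begin{theorem}[Two slots suffice]\label{thm:two}
With a larger universal constant $C$, both parts of \cref{thm:upper} hold for a learner with two slots, with loads counted in place of subscriptions. Conversely, if $N\ge2^{20}$ and $1+\log N\le R\le T/12$, every two-slot learner with expected regret at most $R$ makes $\Omega(\log N\log(T/R))$ loads in expectation on some sequence.
\end{theorem}

\section{Conclusion}
A list matching lemma for sequences of distributions yields a learner with the optimal regret $O(\sqrt{T\log N})$ and $O(\log N\log T)$ subscriptions, even if it holds only two experts at a time. A matching lower bound shows that both logarithms are needed. It remains to find the exact order for permanent subscriptions when $N$ is below $\log^2T$. It would also be useful to implement the coupling with an optimization oracle when the experts are too many to enumerate.

\appendix
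\section{Proofs}
We use the following standard bound \cite[Theorem~2.2]{cbl06}. On $b$ experts and over $r$ rounds, Hedge with weights proportional to $\exp(\theta\cdot\text{cumulative gain})$ earns at least the gain of the best expert minus
\begin{equation}\label{eq:hedge}
(\ln b)/\theta+\theta r/8,
\end{equation}
for every rate $\theta>0$. We also use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $a$ with probability at most $1/a$.

\subsection{Proof of proposition \ref{prop:basic}}\label{app:basic}
\begin{proof}
The variables $S_i/p_t(i)$ are independent exponentials whose rates $p_t(i)$ sum to one. This gives the first claim. For the second, let $i=Y_{t'}$ and $j=Y_t$. Then
\[
\frac{S_i}{p_t(i)}=\frac{p_{t'}(i)}{p_t(i)}\,\frac{S_i}{p_{t'}(i)}
\le\frac{p_{t'}(i)}{p_t(i)}\,\frac{S_j}{p_{t'}(j)}
=\frac{p_{t'}(i)}{p_t(i)}\,\frac{p_t(j)}{p_{t'}(j)}\,Z_t\le4Z_t. \qedhere
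\]
\end{proof}

\subsection{Proof of theorem \ref{thm:lml}}\label{app:lml}
\begin{proof}
For a clock vector $S$, let $f_i(S)=\one\{i\in W_\tau\}$. Thus $f_i$ indicates that $i$ is among the first $m$ distinct clear winners, and $\sum_if_i(S)=|W_\tau|\le m$. Write $(s,S_{-i})$ for $S$ with its $i$th entry replaced by $s$. We claim that
\begin{equation}\label{eq:lowering}
t\le\tau(S)\ \text{ and }\ 0<s\le p_t(i)Z_t(S)/2
\quad\Longrightarrow\quad f_i(s,S_{-i})=1 .
\end{equation}
Indeed, $2s/p_t(i)\le Z_t(S)\le S_j/p_t(j)$ for all $j\ne i$, so $i$ is a clear winner at time $t$ under the new clocks. Also $p_t(i)Z_t(S)\le S_i$, so $s<S_i$. Lowering clock $i$ cannot make any other index a clear winner at any time. Under $S$, at most $m-1$ indices are clear winners before time $t$, because $t\le\tau(S)$. Under the new clocks, therefore, at most $m-1$ other indices precede the first clear win of $i$. This proves \eqref{eq:lowering}.

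If $i\in P_\tau$, then $S_i/8\le p_t(i)Z_t/2$ for some $t\le\tau$, and so $f_i(S_i/8,S_{-i})=1$. Now $S_i/8$ has the law of the minimum of eight independent $\operatorname{Exp}(1)$ variables $S_i^{(1)},\dots,S_i^{(8)}$, which we take independent of $S_{-i}$. One of the eight attains the minimum, so
\[
\Pr[i\in P_\tau]\le\E f_i\Bigl(\min_kS_i^{(k)},S_{-i}\Bigr)
\le\sum_{k=1}^8\E f_i\bigl(S_i^{(k)},S_{-i}\bigr)=8\E f_i(S).
\]
Summing over $i$ gives the first bound.

For the second, put $J_i=\int_0^{S_i}f_i(s,S_{-i})\,ds$. By \eqref{eq:lowering}, $p_t(i)Z_t/2\le J_i$ for every $t\le\tau$. Summing over $i$ gives $\max_{t\le\tau}Z_t\le2\sum_iJ_i$. Finally, since $S_i$ is independent of $S_{-i}$,
\[
\E J_i=\int_0^\infty\Pr[S_i>s]\,\E f_i(s,S_{-i})\,ds
=\int_0^\infty e^{-s}\E f_i(s,S_{-i})\,ds=\E f_i(S). \qedhere
\]
\end{proof}

\subsection{Proof of proposition \ref{prop:epoch}}\label{app:epoch}
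\begin{proof}
The pools are nested, and the routine subscribes only while $|P_t|\le B$. It therefore makes at most $B$ subscriptions.

Given $t_0$ and $\sigma$, the distributions $p_t$ are fixed, since the adversary is oblivious. The epoch ends no later than the time $\tau$ of \cref{thm:lml}. By that theorem, \cref{prop:basic} and Markov's inequality, the failure probability is at most
\begin{equation}\label{eq:fail}
\frac1{32}+\frac{2m}B+\frac{8m}B<\frac1{10}.
\end{equation}
This proves (a).

At $t=t_0$, property (b) is trivial and success is impossible. So fix a time $t>t_0$ of the epoch. Define the perturbed gains $\widetilde G_r(i)=G_r(i)-\sigma\log S_i$. Then
\begin{equation}\label{eq:max}
\max_i\widetilde G_r(i)=F_\sigma(r)-\sigma\log Z_r .
\end{equation}
The list $\mathcal L_r$ consists of the experts within $2\sigma$ of this maximum, and a clear winner leads every other expert by at least $\sigma$. For $W\subseteq[N]$, put
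\[
M(r,W)=\max_{i\in[N]}\bigl(\widetilde G_r(i)+\sigma\one\{i\notin W\}\bigr).
\]

Split rounds $t_0+1,\dots,t$ into \emph{segments} at the restarts of Hedge. Every restart after the first enlarges the pool or the set of clear winners, so there are at most $B+m$ segments. Consider a segment with rounds $a+1,\dots,b$. Its sets are $P=P_a=P_{b-1}$ and $W=W_a=W_{b-1}$. If $i\notin P$, then $i\notin\mathcal L_{b-1}$. Since $\sigma\ge1$ and gains lie in $[0,1]$,
\[
\widetilde G_b(i)+\sigma\le\widetilde G_{b-1}(i)+2\sigma<\max_j\widetilde G_{b-1}(j)\le M(b,W).
\]
Hence a member of $P$ attains $M(b,W)$, and
\begin{equation}\label{eq:segment}
\max_{i\in P}\bigl(G_b(i)-G_a(i)\bigr)\ge M(b,W)-M(a,W).
\end{equation}
If a new clear winner $i$ appears at time $b$, then $M(b,W)=\widetilde G_b(i)+\sigma$ and $M(b,W\cup\{i\})=\widetilde G_b(i)$. Whether or not one appears, we thus have
\[
M(b,W_a)=M(b,W_b)+\sigma(|W_b|-|W_a|).
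\]
For the same reason, $M(t_0,\emptyset)=M(t_0,W_{t_0})+\sigma|W_{t_0}|$. Let $\Sigma_t$ be the sum of the left side of \eqref{eq:segment} over all segments. Telescoping and using \eqref{eq:max},
\[
\Sigma_t\ge M(t,W_t)-M(t_0,\emptyset)+\sigma|W_t|
\ge F_\sigma(t)-F_\sigma(t_0)-\sigma\log\frac{Z_t}{Z_{t_0}}-\sigma+\sigma|W_t| .
\]
The epoch did not fail before time $t$, so $Z_{t_0}\ge2^{-5}$ and $Z_{t-1}\le2^{13}$. Also $p_t(i)\ge p_{t-1}(i)/2$ for all $i$, so $Z_t\le2^{14}$. Consequently,
\begin{equation}\label{eq:comparator}
\Sigma_t\ge F_\sigma(t)-F_\sigma(t_0)+(|W_t|-20)\sigma .
\end{equation}
Apply \eqref{eq:hedge} to each segment. Since $(B+m)(\ln B)/8\le10^4=\kappa$, we obtain
\begin{equation}\label{eq:track}
A_t-A_{t_0}+\kappa(t-t_0)/\sigma\ge\Sigma_t-\sigma .
\end{equation}
Together, \eqref{eq:comparator} and \eqref{eq:track} give $\Delta_t\ge(|W_t|-u)\sigma$. This is (b), and it gives (c) when $|W_t|=m=2u+1$.
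\end{proof}

\subsection{Proof of proposition \ref{prop:outer}}\label{app:outer}
\begin{proof}
The subscription bound is immediate. Define an increasing function $V$ on the integers by $V(0)=0$ and $V(x)-V(x-1)=u\sigma_x$. Then $V(x)=u\sigma_0x$ for $x\le0$. For $x\ge0$, summing the geometric series and using $(1+1/\Lambda)^\Lambda\ge2$ gives
\begin{equation}\label{eq:V}
V(x)\ge\sigma_0\Lambda\bigl(2^{x/\Lambda}-1\bigr).
\end{equation}
We claim that initially, and after every update of the level, the current time $t$ and level $x$ satisfy
\begin{equation}\label{eq:invariant}
A_t-F_{\sigma_x}(t)+\sigma_0\log N+\kappa t/\sigma_0\ge V(x).
\end{equation}
At the start both sides are zero. Recall that $F_\sigma(t)=\max_q(\langle q,G_t\rangle+\sigma H(q))$, where $q$ ranges over distributions and $H$ is entropy in bits. Hence $0\le F_{\sigma'}(t)-F_\sigma(t)\le(\sigma'-\sigma)\log N$ whenever $\sigma'\ge\sigma$.

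During a failed epoch at level $x$, the left side of \eqref{eq:invariant} falls by at most $u\sigma_x=V(x)-V(x-1)$, by (b) and $\sigma_x\ge\sigma_0$. Lowering the scale does not decrease it further. After a successful epoch and the change of scale, (c) shows that the left side has risen by at least
\[
(u+1)\sigma_x-(\sigma_{x+1}-\sigma_x)\log N
=u\sigma_{x+1}+\sigma_x-\Lambda(\sigma_{x+1}-\sigma_x)\ge V(x+1)-V(x).
\]
This proves \eqref{eq:invariant}. By (b), at every time $t$ of an epoch at level $x$,
\begin{equation}\label{eq:within}
\max_iG_t(i)-A_t\le\sigma_0\log N+\kappa T/\sigma_0-V(x-1).
\end{equation}

For $j\le n$, put $\xi_j=-1$ if epoch $j$ takes place and fails, and $\xi_j=1$ otherwise. Let $x_j=\xi_1+\dots+\xi_j$. These sums agree with the learner's levels for as long as the game lasts. By (a),
\[
\E[2^{-\xi_j}\mid\text{earlier epochs}]\le\tfrac18\cdot2+\tfrac78\cdot\tfrac12=\tfrac{11}{16}<2^{-1/2}.
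\]
So $2^{-x_j}$ is a supermartingale. By Ville's inequality, $D=-\min_{0\le j\le n}x_j$ satisfies $\Pr[D\ge y]\le2^{-y}$, and hence $\E D\le1$. By Markov's inequality, $\Pr[x_n<n/4]\le2^{n/4}2^{-n/2}=2^{-n/4}$.

Suppose that $x_n\ge n/4$. Then $V(x_n)\ge T$, by \eqref{eq:V} and the assumption on $n$. Any rounds left after epoch $n$ add at most $T$ to $\max_iG_t(i)-A_t$. By \eqref{eq:invariant}, this difference therefore stays at most $\sigma_0\log N+\kappa T/\sigma_0$ during those rounds. Combining with \eqref{eq:within},
\[
\mathcal R\le\sigma_0\bigl(\log N+u(D+1)\bigr)+\kappa T/\sigma_0 .
\]
The tail bound follows. If instead $x_n<n/4$, we use $\mathcal R\le T$. Since $T2^{-n/4}\le\sigma_0\Lambda$ and $\log N+2u\le2\Lambda$, the bound on $\E\mathcal R$ follows too.
\end{proof}

\subsection{Proof of theorem \ref{thm:upper}}\label{app:upper}
\begin{proof}
We apply \cref{prop:outer} with the routine of \cref{prop:epoch}. All we use is that $\kappa$ and $\beta$ are universal constants. Note that $\Lambda\le22\log N$, and that $A_t-\sum_{r\le t}g_r(I_r)$ is a martingale with increments in $[-1,1]$.

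For part 1, take $C^2\ge264\kappa$, so that $R^2\ge12\kappa\Lambda T$. Set
\[
\sigma_0=R/(6\Lambda),\qquad n=\lceil4\Lambda\log(1+6T/R)\rceil .
\]
Since $R\le T$, we have $\sigma_0\ge R^2/(6\Lambda T)\ge\kappa$. The expected regret is at most $R/2+6\kappa\Lambda T/R\le R$, and $\beta n+1=O(\log N\log(2T/R))$.

For part 2, set
\[
\sigma_0=\sqrt{T/\log(N/\delta)},\qquad y=\lceil\log(4/\delta)\rceil,\qquad n=\lceil4\Lambda\log(1+T)\rceil+4y .
\]
If $\sigma_0<\kappa$, then $T\le\kappa\sqrt{T\log(N/\delta)}$, and following one fixed expert suffices. Otherwise, \cref{prop:outer} gives $\mathcal R=O(\sqrt{T\log(N/\delta)})$ with probability at least $1-\delta/2$. By the Azuma--Hoeffding inequality, the martingale adds at most $\sqrt{2T\ln(2/\delta)}$ with probability at least $1-\delta/2$.
\end{proof}

\subsection{Proof of theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}
Put $d=1+\lfloor\log(N/k)\rfloor$ and $\ell=\lceil R/d\rceil$. Since $d\le R$, we have $R\le d\ell\le2R$. Choose $k$ disjoint groups of $2^{d-1}$ experts each.

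We build a random gain sequence with $k$ blocks. Block $j$ consists of $d$ stages of $4^j\ell$ rounds each, so its length is $L_j=4^jd\ell$. In its first stage, all of group $j$ is alive. In each later stage, a fresh uniformly random half of the living experts stays alive. During block $j$, the living experts of group $j$ gain $1$ per round, and all other experts gain $0$. The total length is at most $\frac43\cdot4^k\cdot2R\le T$, and the remaining rounds have zero gains.

Fix $j$, and consider the sequence in which all gains after block $j$ are replaced by zero. The learner behaves identically on the two sequences until the end of block $j$. Some expert gains $L_j$ in that block. The learner gains at most $L_1+\dots+L_{j-1}\le L_j/3$ before it, and $R\le L_j/4$. The regret guarantee on the truncated sequence therefore forces an expected gain of at least $5L_j/12$ within block $j$.

Let $Q_j$ be the number of distinct experts of group $j$ that the learner follows during block $j$. Consider the event that, within this block, expert $i$ is first followed in stage $r$. This event is determined by the learner's randomness and the gains up to the end of stage $r$. Given these, $i$ is alive in stage $r+v$ with probability at most $2^{-v}$. So the conditional expected gain of $i$ from stage $r$ to the end of the block is at most $2\cdot4^j\ell$. Summing over $i$ and $r$, the learner's expected gain in block $j$ is at most $2\cdot4^j\ell\E Q_j$. It follows that
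\begin{equation}\label{eq:block}
\E Q_j\ge5d/24\ge d/5 .
\end{equation}
The groups are disjoint, so the learner follows at least $kd/5$ distinct experts on average over the random sequence. Some fixed sequence attains at least this average.
\end{proof}

\subsection{Proof of proposition \ref{prop:pair}}\label{app:pair}
\begin{proof}
Let $\Psi(y)=\max_q(\langle q,y\rangle-\frac\gamma2\|q\|_2^2)$, where $q$ ranges over distributions on $P$. The maximizer is $q(y)=\nabla\Psi(y)$, and it has the form $q_i(y)=(y_i-c)_+/\gamma$ for a normalizing constant $c$. So it gives weight at least $1/B$ to a largest coordinate, and no weight to any $i$ with $y_i\le\max_jy_j-\gamma$. Adding a constant to all coordinates adds the same constant to $\Psi$. Finally, since projections are $1$-Lipschitz,
\[
\max_iy_i-\gamma/2\le\Psi(y)\le\max_iy_i,\qquad
\Psi(y+d)\le\Psi(y)+\langle q(y),d\rangle+\|d\|_2^2/(2\gamma).
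\]

\emph{One phase.} Consider a phase that starts at $y$, at any time up to and including its end, and write $q=q(y)$. Since $h\ge1$, we have $d_i\le2h$ for all $i$, and $d_i\ge-2h$ for close $i$. Let $d'$ agree with $d$ on the close coordinates and be zero elsewhere. In both $y+d$ and $y+d'$, coordinate $\ell$ equals $y_\ell$, and every coordinate that is not close is at most $y_\ell-2\gamma+2h\le y_\ell-\gamma$. Both maximizers are thus supported on the close coordinates, as is $q$. Hence
\[
\Psi(y+d)=\Psi(y+d')\le\Psi(y)+\langle q,d\rangle+\frac{4Bh^2}{2\gamma}
=\Psi(y)+\langle q,d\rangle+\frac h{8B^2}.
\]
Put $U_t=A_t+B^2t/h-\Psi(G_t|_P)$, so that $U_0\ge0$. By the last display and \eqref{eq:hedge}, the increase of $U$ since the phase began is at least
\[
\zeta-\frac h{4B^2},\qquad\text{where }\ \zeta=\max\{d_X,d_{X'}\}-\langle q,d\rangle .
\]
Since $X$ is close, $\zeta$ ranges over an interval of length $4h$, and $\zeta\ge-4h$. Let $\rho=\sum_i(d_i)_+$. Restricting to the event $X=\ell$ gives
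\[
\E\zeta=\E(d_{X'}-d_X)_+\ge\rho/B^2 .
\]

\emph{Counting phases.} Let $\Phi(y)=\sum_i(y_i-\max_jy_j+3\gamma)_+$, which lies in $[0,3\gamma B]$. Over a phase, $y_i-\max_jy_j$ increases by at most $d_i$. So the change $\Delta\Phi$ is at most $\rho$. If the phase ends because a close expert has fallen by $h$, that expert's term was at least $\gamma$ and drops by at least $h$, so $\Delta\Phi\le\rho-h$. If it ends because an expert has risen by $h$, then $\rho\ge h$. In both cases $2\rho\ge h+\Delta\Phi$. Writing $\zeta_j$ for the value of $\zeta$ at the end of the $j$th completed phase, we obtain
\[
\sum_{j\le k}\E\zeta_j\ge\frac{kh-3\gamma B}{2B^2}=\frac{kh}{2B^2}-24B^2h .
\]

\emph{Concentration.} The phase boundaries depend only on the gains, so the $\zeta_j$ are independent. Put $\lambda=1/(16B^2h)$ and $\varepsilon=1/(40(B+m))$. By Hoeffding's lemma, $\exp\bigl(\lambda\sum_{j\le k}(\E\zeta_j-\zeta_j)-2\lambda^2h^2k\bigr)$ is a supermartingale. So, with probability at least $1-\varepsilon$, for all $k$,
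\[
\sum_{j\le k}(\E\zeta_j-\zeta_j)\le\frac{kh}{8B^2}+16B^2h\ln(1/\varepsilon).
\]
An unfinished phase lowers $U$ by at most $5h$, and $\ln(1/\varepsilon)<13$. On this event, therefore,
\[
U_t\ge\frac{k_th}{8B^2}-(232B^2+5)h\ge\frac{k_th}{8B^2}-B^3h\qquad\text{for all }t.
\]
Since $\Psi(G_t|_P)\ge\max_{i\in P}G_t(i)-8B^3h$, this gives \eqref{eq:pair}.
\end{proof}

\subsection{Proof of theorem \ref{thm:two}}\label{app:two}
\begin{proof}
For the upper bounds, it suffices to give a two-slot $(\kappa,\beta)$-epoch routine in which $\beta$ counts loads and both constants are universal. The arguments of \cref{app:outer,app:upper} then apply unchanged.

Let $\kappa=18B^5(B+m)$. For $\sigma\ge\kappa$, put $h=\sigma/(18B^3(B+m))$, so that $h\ge1$ and $B^2/h=\kappa/\sigma$. In \cref{alg:epoch}, start a fresh pair scheme on $P_t$ instead of subscribing to $P_t$ and restarting Hedge. After each round, and before the original tests, apply two further tests to the current segment:
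\begin{enumerate}
\item If \eqref{eq:pair} is violated, declare failure.
\item Otherwise, if $k_th/(8B^2)\ge m\sigma$, declare success.
\end{enumerate}
There are at most $B+m$ segments. Each has at most $\lceil8B^2m\sigma/h\rceil$ phases, which is a constant, and each phase makes two loads. So $\beta$ is a constant.

Given the clocks, the segments and their pools are fixed, and the new tests can only cut the epoch short. By \cref{prop:pair} and a union bound, the first test causes a failure with probability at most $1/40$. Adding \eqref{eq:fail} proves (a).

Inequality \eqref{eq:comparator} does not depend on how the rounds are played, so it still holds. We check that \eqref{eq:track} holds too. Each segment satisfies \eqref{eq:pair}, except possibly in the last round of the epoch. One round increases $\max_{i\in P}G_t(i)-A_t$ by at most $1$. Dropping the nonnegative phase terms and summing over segments, the total shortfall is at most $(B+m)\cdot9B^3h+1=\sigma/2+1\le\sigma$. Hence $\Delta_t\ge(|W_t|-u)\sigma$ as before. If the second test declares success, we keep the phase term of the last segment and get $\Delta_t\ge(m-u)\sigma$. This proves (b) and (c).

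For the converse, use the construction of \cref{app:lower} with $k=\lfloor\frac12\log(T/3R)\rfloor$ and $d=1+\lfloor\log N\rfloor$, letting every block use the same group of $2^{d-1}$ experts. The proof of \eqref{eq:block} did not use the disjointness of the groups. At most two experts are carried into each block, so the expected number of loads is at least $k(d/5-2)$. This is at least $kd/10$, because $d\ge20$.
\end{proof}

\end{document}
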